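# A Link-Free Convex Programming Estimator for Quantiles with Missing Response and High-dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantiles of a response that is missing at random. Its conditional distribution depends on $p$ covariates through an $s$-sparse linear index, and the selection probability is unspecified. Su and Wang (2020) obtained an asymptotically normal estimator assuming a known link, a sparse dual vector and $s^4\log p=o(\sqrt n)$. We show that $s\log(p\vee n)=o(\sqrt n)$ suffices and that no sparse dual vector is needed. Under monotonicity and identifiability conditions, the link need not be known either. Our estimator is a weighted sample quantile, computable in polynomial time, and one set of nonnegative weights serves all quantile levels. For a known link, a second estimator also improves the variance of Su and Wang. A lower bound shows that the sparsity condition is necessary when $p\ge n^{1+c}$, even for a known link.

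## 1. Introduction

When responses are missing at random, the quantiles of the complete cases are generally biased. For a fixed number of covariates, the bias can be removed by weighting, imputation or both; see Firpo (2007), Hu, Follmann and Qin (2011) and Han et al. (2019). When the dimension $p$ may exceed the sample size $n$, regularization adds a second bias, which must also be removed.

Most progress on this problem concerns the response mean. Farrell (2015) used sparse models for both the outcome and the selection probability. Athey, Imbens and Wager (2018) dispensed with the selection model for a linear outcome with sparsity $s=o(\sqrt n/\log p)$. Hirshberg and Wager (2018) treated average partial effects with a known nonlinear link. Liu, Wang and Wang (2023) required only one of the two nuisance functions to be a sparse generalized linear model. Meza (2025) extended residual balancing to nonlinear outcomes and also considered an unknown link. That method estimates derivatives of the link, and its conditions trade sparsity against smoothness. Lower bounds at the $\sqrt n/\log p$ scale for linear models are due to Cai and Guo (2017); see also Bradic et al. (2019).

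For quantiles, Belloni et al. (2017) and Kallus, Mao and Uehara (2024) need to estimate the selection probability. Su and Wang (2020) avoid this by convex programming. Their main theorem assumes that the conditional density is $f(y,x^\top\beta^0)$ with a known link $f$. It also assumes that $\beta^0$ and a population dual vector $\eta^*$ are $s$-sparse, with $s^4\log p=o(\sqrt n)$. The vector $\eta^*$ depends on the selection probability, so its sparsity restricts that function implicitly. They also report that data splitting preserves root-$n$ consistency under weaker sparsity.

We improve their theorem in three ways.

1. With an **unknown link** and an arbitrary selection probability bounded away from zero, we obtain asymptotic normality when $s\log(p\vee n)=o(\sqrt n)$. The underlying linear expansion is uniform in the quantile level, and the variance is at most Firpo's bound (Theorem 1).
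2. With a known link, the same sparsity condition suffices without our monotonicity assumption. Under the hypotheses of Su and Wang, the variance is at most theirs. Under moment and information conditions, it is at most the information bound of the model, which can be strictly smaller (Theorem 2).
3. For $p\ge n^{1+c}$, the sparsity condition cannot be weakened (Theorem 4).

The first result is the main one. We balance the covariates against all step functions of an estimated index, within strata of that index. This removes the first-order bias for all links at once, so no derivative of the link is estimated.

Several ingredients come from earlier work. Minimum-variance balancing weights appear in Zubizarreta (2015), and adjustment for a prognostic score in Hansen (2008) and Jin and Zubizarreta (2025). The index is estimated by the algorithm of Dai et al. (2021), which builds on Kalai and Sastry (2009). Their error bound, of order $s^{1/2}n^{-1/3}\log(np)$, gives the accuracy we need only for $s$ below $n^{1/6}$. We sharpen it to cover the whole range.

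Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses computation. The Appendix proves the theorems and is followed by the supporting lemmas.

## 2. Methodology

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X\in\mathbb R^p$, $p\ge2$, and $P(\delta=1\mid X,Y)=\pi(X)$. Given $X$, the response has density $f(y,U)$ and distribution function $h(y,U)$, where $U=X^\top\beta^0$. Write $\dot h=\partial h/\partial u$. Let $F$ be the distribution function of $Y$ and $q_0=q_0(\tau)$ its $\tau$-quantile.

Let $s\ge1$ be an upper bound on $\|\beta^0\|_0$. For an integer working sparsity $k\ge s$, set
$$
\ell=\log(p\vee n),\qquad \epsilon=k\ell/\sqrt n,\qquad n_0=\lceil\epsilon^{1/4}n\rceil,\qquad N=n-n_0 .
$$
The first $n_0$ observations form the pilot sample and the others form the main sample. We shall have $\epsilon\to0$, so the pilot uses a vanishing fraction of the data. The average over the main sample is $\mathbb P_N$. For a function $g$, $Pg$ is its expectation over a new observation with the pilot held fixed.

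**Unknown link.** Normalize $\|\beta^0\|_2=1$. Fix a function $\phi:\mathbb R\to[0,1]$, such as $1\{y>0\}$, and put
$$
J=\lceil\epsilon^{-1/4}\rceil,\qquad M=J^{1/16},\qquad \Delta_0=J^{-1/8}n^{-1/2},\qquad \Delta_1=J^{1/8}\sqrt{\ell/n}.
$$

*Step 1.* Let $\mathbf X$ and $Z=(\phi(Y_i))$ contain the $n_1$ complete pilot cases. Let $\Pi_\beta$ be isotonic regression on $\mathbf X\beta$, that is, Euclidean projection onto
$$
\{z:\ z_i\le z_{i'}\text{ whenever }X_i^\top\beta\le X_{i'}^\top\beta\}.
$$
Let $\mathcal H_k$ keep the $k\wedge p$ largest entries in absolute value. Starting from $\beta=0$, with step size $\gamma$, repeat
$$
z=\beta+\frac{\gamma}{n_1}(I-\beta\beta^\top)\mathbf X^\top(Z-\Pi_\beta Z),\qquad
\beta\leftarrow\frac{\mathcal H_k(z)}{\|\mathcal H_k(z)\|_2}
\tag{2.1}
$$
$\lceil\log^2n\rceil$ times. Call the result $\hat\beta$.

*Step 2.* Let $\hat U=\lceil nX^\top\hat\beta\rceil/n$. Cut the real line into right-closed intervals $B_1,\dots,B_J$ at the pilot sample quantiles of $\hat U$ of orders $1/J,\dots,(J-1)/J$. Put $\chi_j=1\{\hat U\in B_j\}$ and $\chi_{j,t}=\chi_j1\{\hat U\ge t\}$. Let $\hat w$ solve
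$$
\begin{aligned}
\min_{0\le w_i\le M}\quad&\mathbb P_N\,\delta w^2\\
\text{s.t.}\quad&|\mathbb P_N(\delta w-1)\chi_{j,t}|\le\Delta_0,\\
&\|\mathbb P_N(\delta w-1)\chi_{j,t}X\|_\infty\le\Delta_1\qquad\text{for all }j\le J,\ t\in\mathbb R .
\end{aligned}
\tag{2.2}
$$

*Step 3.* For $\hat U_i\in B_j$, set $\tilde w_i=\hat w_i\,\mathbb P_N\chi_j/\mathbb P_N(\delta\hat w\chi_j)$. Define
$$
\hat F(y)=\mathbb P_N\,\delta\tilde w\,1\{Y\le y\},\qquad \hat q(\tau)=\inf\{y:\hat F(y)\ge\tau\}.
$$

The function $\hat F$ is a distribution function, so the estimated quantiles do not cross.

The strata allow a tolerance $\Delta_0$ of smaller order than $n^{-1/2}$, because each stratum contains a vanishing fraction of the data. The resulting bias is at most a multiple of $\Delta_0$ times the total variation of $h(y,\cdot)$. No factor $J$ appears in this bound, since the variations over the strata sum to at most the total variation.

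**Known link.** Let $S(y,u)$ be the right derivative of $\log f(y,u)$ in $u$, and let $\mathcal I(u)=\int S(y,u)^2f(y,u)\,dy$. Put $\rho_\beta=-\delta\log f(Y,X^\top\beta)$.

Let $\check\beta$ minimize the pilot average of $\rho_\beta$ plus $\lambda\|\beta\|_1$, where $\lambda=C_\lambda\sqrt{\ell/n_0}$. Put $\check U=X^\top\check\beta$, and choose $\tilde q$ so that the pilot average of $h(\tilde q,\check U)$ equals $\tau$. Define
$$
R(y,u)=\begin{pmatrix}1\{y\le\tilde q\}-h(\tilde q,u)\\ S(y,u)\end{pmatrix},\quad
a(u)=\begin{pmatrix}\dot h(\tilde q,u)\\ \mathcal I(u)\end{pmatrix},\quad
\Omega(u)=\int (RR^\top f)(y,u)\,dy .
$$
With $M_*=\epsilon^{-1/4}$ and $\Delta_*=\epsilon^{-1/2}\sqrt{\ell/n}$, let $\check w_i\in\mathbb R^2$ be the minimum-norm solution of
$$
\min_{\|w_i\|_\infty\le M_*}\mathbb P_N\,\delta w^\top\Omega(\check U)w
\quad\text{s.t.}\quad
\big\|\mathbb P_N\{\dot h(\tilde q,\check U)-\delta w^\top a(\check U)\}X\big\|_\infty\le\Delta_* .
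\tag{2.3}
$$
Su and Wang use only the first component of $R$. With $\check T=\mathbb P_Nf(\tilde q,\check U)$, our estimator is
$$
\check q=\tilde q-\check T^{-1}\big[\mathbb P_N\{h(\tilde q,\check U)+\delta\check w^\top R(Y,\check U)\}-\tau\big].
\tag{2.4}
$$

## 3. Asymptotic Properties

The law of the data may depend on $n$, but the positive constants below do not. The results therefore hold uniformly over laws that share these constants. Let $\mathcal T$ be a fixed compact subset of $(0,1)$, possibly a single point.

- **(C.1)** $\pi(x)\ge\pi_0$, $\|X\|_\infty\le K$, and the largest eigenvalue of $\Sigma=E[XX^\top]$ is at most $C_\Sigma$.
- **(C.2)** $\dot h$ is bounded, and $\dot h$ and $f$ are Lipschitz on $\mathbb R^2$.
- **(C.3)** For $\tau\in\mathcal T$, $|q_0(\tau)|\le C$ and $T=T(\tau):=F'(q_0(\tau))\ge c$.

For an unknown link we add two conditions. Let $\mathcal B$ consist of $0$ and the $k$-sparse unit vectors with $\beta^\top\beta^0\ge0$.

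- **(C.4)** $\|\beta^0\|_2=1$ and $U$ has a bounded density. The total variations of $h(y,\cdot)$ and $\dot h(y,\cdot)$ are bounded uniformly in $y$.
- **(C.5)** The function $m(u)=\int\phi(y)f(y,u)\,dy$ is nondecreasing and $L_m$-Lipschitz. For all $\beta\in\mathcal B$ and all nondecreasing $g$,
$$
E\{m(U)-g(X^\top\beta)\}^2\ge c\|\beta-\beta^0\|_2^2 .\tag{3.1}
$$

For a known link we use the following condition instead.

- **(C.6)** $\log f(y,\cdot)$ is concave and $L$-Lipschitz for every $y$. Also, $E(\rho_\beta-\rho_{\beta^0})\ge c_m\|\beta-\beta^0\|_2^2$ whenever $\|\beta-\beta^0\|_1\le c$.

**Remark 1.** Conditions (C.1), (C.2) and (C.6) are among those of Su and Wang. Condition (C.3) makes explicit a lower bound on the density in their variance formula. Inequality (3.1) is the population form of the identifiability condition of Dai et al. (2021).

By Lemma 4, (3.1) holds if the two-dimensional projections of $X$ have bounded densities and $m'$ is bounded away from zero on a suitable bounded interval. No symmetry of the design is required. This matters because selection by an arbitrary $\pi$ can destroy symmetry among the complete cases.

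The conditions on the link cover transformation models $G(Y)=U+e$, with $e$ independent of $X$ and with both $G$ and the law of $e$ unknown. It suffices that $G$ is an increasing bijection of $\mathbb R$ with bounded Lipschitz derivative, and that $e$ has a positive Lipschitz density of bounded variation.

Define
$$
v(u)=h(q_0,u)\{1-h(q_0,u)\},\qquad V_0=\operatorname{Var}h(q_0,U),\qquad V_F=E[v(U)/\pi(X)].
$$
The bound of Firpo (2007), attained by Belloni et al. (2017), is $T^{-2}(V_0+V_F)$.

Let $w^\circ(X)$ solve the population version of (2.2), in which $P$ replaces $\mathbb P_N$ and $w$ ranges over measurable functions of $X$. It depends on the pilot, and nothing is assumed about its form. Put
$$
\xi_y=1\{Y\le y\}-h(y,U),\qquad \psi_y=h(y,U)-F(y)+\delta w^\circ(X)\xi_y .
$$

**Theorem 1.** *Assume (C.1)–(C.5), $s=o(k)$ and $k\ell=o(\sqrt n)$. Let $\gamma$ be a sufficiently small positive constant. Then (2.2) is feasible with probability tending to one, and*
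$$
\sup_{\tau\in\mathcal T}\big|\hat q(\tau)-q_0(\tau)+T(\tau)^{-1}\mathbb P_N\psi_{q_0(\tau)}\big|=o_p(n^{-1/2}).\tag{3.2}
$$
*For each $\tau\in\mathcal T$,*
$$
\sqrt n\,\sigma^{-1}(\hat q-q_0)\xrightarrow{d}N(0,1),
$$
*where $\sigma^2=T^{-2}V$ and $V=V_0+P\{\delta w^{\circ2}v(U)\}$. Moreover,*
$$
\tau(1-\tau)-o_p(1)\le V\le V_0+V_F+o_p(1).\tag{3.3}
$$

A valid $k$ exists whenever $s\ell=o(\sqrt n)$. One choice is $k=\lceil(s\sqrt n/\ell)^{1/2}\rceil$.

We next compare variances for a known link. Su and Wang define
$$
A=(\dot h(q_0,U)X^\top,1)^\top,\qquad \eta^*=2\{E[\delta AA^\top/v(U)]\}^{-1}E[A].
$$
Put $w^*=A^\top\eta^*/\{2v(U)\}$ and $V_{SW}=E[\delta w^{*2}v(U)]$. Their asymptotic variance is $T^{-2}(V_0+V_{SW})$. Also define
$$
b=E[\dot h(q_0,U)X],\qquad \Gamma=E[\delta\mathcal I(U)XX^\top],\qquad V_E=b^\top\Gamma^{-1}b .
$$
For fixed $p$, $T^{-2}(V_0+V_E)$ is the usual information bound of the known-link model. Let $Q^\circ$ be the optimal value of the population version of (2.3), and put $\sigma_*^2=T^{-2}(V_0+Q^\circ)$.

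**Theorem 2.** *Assume (C.1)–(C.3), (C.6), $s\le k$ and $k\ell=o(\sqrt n)$. Let $C_\lambda$ be a sufficiently large constant and fix $\tau\in\mathcal T$. Then the bounded Lipschitz distance between $N(0,\sigma_*^2)$ and the law of $\sqrt n(\check q-q_0)$ given the pilot tends to zero in probability. If $V_0\ge c$, then $\sqrt n\,\sigma_*^{-1}(\check q-q_0)\xrightarrow{d}N(0,1)$. Furthermore:*

*(i) $Q^\circ\le V_F+o_p(1)$.*

*(ii) Suppose that $v(U)\ge c$, $E[AA^\top]\succeq cI$, $\|\eta^*\|_0\le k$ and $k^3\ell=o(\sqrt n)$. Then $Q^\circ\le V_{SW}+o_p(1)$.*

*(iii) Suppose instead that $\mathcal I(U)\ge c$, $\Sigma\succeq cI$ and $E(X^\top\theta)^4\le C\|\theta\|_2^4$ for all $\theta$. Then $Q^\circ\le V_E+o_p(1)$. Whenever $V_{SW}$ is defined,*
$$
V_E\le\kappa V_{SW},\qquad \kappa=\sup_u\frac{\dot h(q_0,u)^2}{\mathcal I(u)v(u)}\le1\quad(0/0=0).
$$

The hypotheses of Su and Wang imply those of (ii) with $k=\lceil(\sqrt n/\log p)^{1/4}\rceil$. Part (iii) requires no sparsity of $\eta^*$ or $\Gamma^{-1}b$. In the logistic location model, $\dot h(q_0,\cdot)=-v$ and $\mathcal I=1/3$, so $\kappa=3/4$ and the gain is strict.

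Both variances can be estimated. For an observation with $\hat U\in B_j$, let $\hat h=\mathbb P_N(\delta\tilde w\chi_j1\{Y\le\hat q\})/\mathbb P_N\chi_j$. Put
$$
\hat\psi=\hat h-\tau+\delta\tilde w(1\{Y\le\hat q\}-\hat h),\qquad
\hat T=\frac{\hat F(\hat q+n^{-1/4})-\hat F(\hat q-n^{-1/4})}{2n^{-1/4}},
$$
$$
\hat\sigma^2=\hat T^{-2}\mathbb P_N\hat\psi^2,\qquad
\hat\sigma_*^2=\check T^{-2}\mathbb P_N\big[\{h(\tilde q,\check U)-\tau\}^2+\delta\check w^\top\Omega(\check U)\check w\big].
$$

**Theorem 3.** *Fix $\tau\in\mathcal T$. Under the conditions of Theorem 1, $\hat\sigma^2-\sigma^2=o_p(1)$. Under those of Theorem 2, $\hat\sigma_*^2-\sigma_*^2=o_p(1)$.*

Finally we turn to necessity. Let $\Lambda$ be the logistic distribution function and $\nu$ the uniform law on $[-1,1]^p$. Let $\mathcal P_s$ be the class of laws for which:

- $h(y,u)=\Lambda(y-u)$ and $1/3\le\pi\le2/3$;
- $X$ is centered and has a $\nu$-density between $1/2$ and $2$;
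- $\|\beta^0\|_0\le s$, $\|\beta^0\|_2=1$ and $\|\beta^0\|_1\le3/2$.

**Theorem 4.** *Fix $\tau\in(0,1)$ and $c_0>0$. Suppose that $s\ge2$, $p\ge n^{1+c_0}$ and $\log p=o(n)$.*

*(i) For some $c>0$, with the infimum taken over all estimators,*
$$
\liminf_{n}\ \inf_{\bar q}\ \sup_{P\in\mathcal P_s}P\Big(|\bar q-q_0|\ge c\min\Big\{\frac{s\log p}{n},\sqrt{\frac{\log p}{n}}\Big\}\Big)\ge\frac12 .
$$

*(ii) There exist statistics $\bar q$ and $\bar\sigma>0$ with $\bar\sigma=O_p(1)$ and $\sqrt n(\bar q-q_0)/\bar\sigma\xrightarrow{d}N(0,1)$ along every sequence of laws in $\mathcal P_s$ if and only if $s\log p=o(\sqrt n)$.*

Thus knowledge of the link does not enlarge the range of sparsity in which root-$n$ normal inference is possible. We do not claim necessity for smaller $p$, or that the variance in Theorem 1 is the smallest possible for an unknown link.

## 4. Computation of the weights

Each iteration of (2.1) requires sorting, the pool-adjacent-violators algorithm and matrix-vector products.

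The constraints in (2.2) change only when $t$ crosses an observed value of $\hat U$ in the relevant stratum. They therefore amount to at most $2N(p+1)$ linear inequalities. The program separates into $J$ strictly convex quadratic programs in the complete-case weights, and it is solved only once for all $\tau$. Program (2.3) is also a convex quadratic program.

If a program is infeasible or a denominator vanishes, the estimate may be defined arbitrarily. This event has probability tending to zero. The tuning exponents were chosen to keep the proofs simple, and we have not studied finite-sample tuning.

## Appendix. Proof of Main Results

The constants $c$ and $C$ may change between occurrences. Since $n^{-1/2}\le\epsilon\to0$, we have
$$
n_0\ge n^{7/8},\qquad N/n\to1,\qquad J\to\infty,\qquad J\le2n^{1/8},\qquad M_*\le n^{1/8}.
$$
A Lipschitz density is bounded, so $h$ is Lipschitz in both arguments.

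For Theorems 1–3, we fix an arbitrary sequence of pilot samples satisfying bounds that hold with probability tending to one, and we argue conditionally. The unconditional statements follow because the sequence is arbitrary.

By the *design* we mean the pilot together with all $(X_i,\delta_i)$. The weights are functions of the design. Given the design, the main-sample responses are independent with distribution functions $h(\cdot,U_i)$. For design-measurable coefficients $z_i$,
$$
E\Big[\sup_y|\mathbb P_Nz\xi_y|\ \Big|\ \text{design}\Big]\le4(\mathbb P_Nz^2/N)^{1/2}.\tag{5.1}
$$
To see this, symmetrize, order the observations by $Y_i$, and apply Doob's inequality to the resulting Rademacher partial sums.

### Proof of Theorem 1

We start from the identity
$$
\hat F(y)-F(y)-\mathbb P_N\psi_y=\mathbb P_N(\delta\tilde w-1)h(y,U)+\mathbb P_N\delta(\tilde w-w^\circ)\xi_y .\tag{5.2}
$$
Parts (a) and (b) show that both terms on the right are $o_p(n^{-1/2})$, uniformly in $y$. Part (c) inverts $\hat F$, and part (d) treats the variance.

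**(a) The weights.** Put $d=\beta^0-\hat\beta$, which is $2k$-sparse. By Lemma 2 we may assume
$$
\|d\|_2\le C\epsilon^{1/16}n^{-1/4},\qquad \|d\|_1\le C\epsilon^{9/16}\ell^{-1/2}.\tag{5.3}
$$
Hence $|\hat U-U|\le K\|d\|_1+1/n=o(1/J)$. Each cut point is therefore within $o(1/J)$ of the corresponding pilot quantile of $U$.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, we may also assume that the pilot distribution function of $U$ has uniform error at most $n^{-1/4}=o(1/J)$. Since $U$ has a bounded density,
$$
1/(2J)\le P\chi_j\le2/J\quad\text{for all }j.
$$
Hoeffding's inequality then gives $1/(4J)\le\mathbb P_N\chi_j\le4/J$ for all $j$, with probability tending to one.

We apply Lemma 1 with each constraint divided by its tolerance. Since $|X^\top\hat\beta|\le K\sqrt k$, the variable $\hat U$ lies on a grid of at most $Cn^2$ points. Thus there are at most $CJn^2p$ distinct constraints. The function $\bar w=1/\pi$ is eventually bounded by $M$, has zero population imbalance, and has objective value at most $1/\pi_0$.

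Fix any function $w$ with values in $[0,M]$. Hoeffding's maximal inequality gives
$$
E\max_{j,t}\|(\mathbb P_N-P)(\delta w-1)\chi_{j,t}X\|_\infty\le CM\sqrt{\ell/n}=CJ^{-1/16}\Delta_1 .
$$
For the other constraints, symmetrize and order the observations in stratum $j$ by $\hat U$. The inequalities of Doob and Khinchin give
$$
E\sup_t|(\mathbb P_N-P)(\delta w-1)\chi_{j,t}|^4\le CM^4N^{-2}E(\mathbb P_N\chi_j)^2\le CM^4(JN)^{-2}.
$$
Summing over $j$ and taking fourth roots yields
$$
E\max_{j,t}|(\mathbb P_N-P)(\delta w-1)\chi_{j,t}|\le CMJ^{-1/4}n^{-1/2}=CJ^{-1/16}\Delta_0 .
$$
Lemma 1 now gives feasibility and $\mathbb P_N\delta(\hat w-w^\circ)^2=o_p(1)$.

The rescaling factors in Step 3 are $1+O(J\Delta_0)=1+o(1)$, uniformly in $j$. Hence $\tilde w\le2M$ with probability tending to one, and
$$
\mathbb P_N\delta(\tilde w-w^\circ)^2=o_p(1),\qquad \mathbb P_N\delta\tilde w^2=O_p(1).\tag{5.4}
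$$
By (5.1), the last term of (5.2) is uniformly $o_p(n^{-1/2})$.

**(b) The bias.** Write $\alpha=\delta\tilde w-1$. Step 3 gives $\mathbb P_N\alpha\chi_j=0$. Since $\hat w\ge0$, it also gives
$$
\mathbb P_N\delta|\tilde w-\hat w|\chi_j=|\mathbb P_N(\delta\hat w-1)\chi_j|\le\Delta_0 .
$$
Consequently $|\mathbb P_N\alpha\chi_{j,t}|\le2\Delta_0$ and $\|\mathbb P_N\alpha\chi_{j,t}X\|_\infty\le\Delta_1+K\Delta_0$.

Let $u_1<u_2<\cdots$ be the grid points in $B_j$. Every function $g$ satisfies
$$
g(\hat U)\chi_j=g(u_1)\chi_j+\sum_{l\ge2}\{g(u_l)-g(u_{l-1})\}\chi_{j,u_l}.
$$
Summing over $j$ gives, simultaneously for all $g$ of bounded variation,
$$
|\mathbb P_N\alpha g(\hat U)|\le2\Delta_0\operatorname{TV}(g),\qquad
\|\mathbb P_N\alpha g(\hat U)X\|_\infty\le C\Delta_1\{J\|g\|_\infty+\operatorname{TV}(g)\}.\tag{5.5}
$$
By (C.2), uniformly in $y$,
$$
h(y,U)=h(y,\hat U)+\dot h(y,\hat U)X^\top d+O\{(X^\top d)^2+1/n\}.
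$$
Apply (5.5) to $h(y,\cdot)$ and $\dot h(y,\cdot)$. By (C.4),
$$
\sup_y|\mathbb P_N\alpha h(y,U)|\le C\{\Delta_0+J\Delta_1\|d\|_1+M\mathbb P_N(X^\top d)^2+M/n\}.
$$
Markov's inequality gives $\mathbb P_N(X^\top d)^2=O_p(\|d\|_2^2)$. By (5.3), the four terms multiplied by $\sqrt n$ have orders $\epsilon^{1/32}$, $\epsilon^{9/32}$, $\epsilon^{7/64}$ and $M/\sqrt n$. All four tend to zero, so
$$
\sup_y|\hat F(y)-F(y)-\mathbb P_N\psi_y|=o_p(n^{-1/2}).\tag{5.6}
$$

**(c) Inversion.** The process $\mathbb P_Nh(y,U)-F(y)$ is the conditional expectation, given the design, of $\mathbb P_N1\{Y\le y\}-F(y)$. Jensen's inequality, the DKW inequality and (5.1) therefore give $\sup_y|\mathbb P_N\psi_y|=O_p(n^{-1/2})$. Since $F'$ is Lipschitz, (C.3) and (5.6) imply
$$
\sup_y|\hat F(y)-F(y)|+\sup_{\tau\in\mathcal T}|\hat q(\tau)-q_0(\tau)|=O_p(n^{-1/2}).\tag{5.7}
$$

We have $|\psi_y|\le2M$ and $P(\psi_y-\psi_{y'})^2\le C|y-y'|$. Take a grid of mesh $1/n$ on a fixed bounded interval. Bernstein's inequality and a union bound give
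$$
\max_{|y-y'|\le2n^{-1/4}}|\mathbb P_N(\psi_y-\psi_{y'})|=O_p\big(n^{-5/8}\sqrt{\log n}+Mn^{-1}\log n\big)=o_p(n^{-1/2}),
$$
where the maximum is over grid points.

As a function of $y$, $\psi_y$ is the sum of a nondecreasing function and a $CM$-Lipschitz function. Hence $\psi_{y_-}-CM/n\le\psi_y\le\psi_{y_+}+CM/n$ for the neighbouring grid points $y_-\le y\le y_+$. The bound therefore extends to all pairs in the interval with $|y-y'|\le n^{-1/4}$.

The jumps of $\hat F$ are at most $2M/N$. Thus, uniformly in $\tau\in\mathcal T$,
$$
\tau+O(M/n)=\hat F(\hat q)=\tau+T(\hat q-q_0)+\mathbb P_N\psi_{q_0}+o_p(n^{-1/2}).
$$
This proves (3.2).

**(d) The variance.** Replacing $w^\circ$ by $1/\pi$ on one stratum preserves population feasibility. This gives the upper bound in
$$
(1-2J\Delta_0)^2P\chi_j\le P(\delta w^{\circ2}\chi_j)\le P(\chi_j/\pi).\tag{5.8}
$$
The lower bound follows from Cauchy–Schwarz and $P(\delta w^\circ\chi_j)\ge P\chi_j-\Delta_0$.

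Let $v_j$ be the value of $v$ at any point of $B_j$. The function $v$ is Lipschitz and has bounded variation, so $P|v(U)-\sum_jv_j\chi_j|\le C/J$. Multiply (5.8) by $v_j$ and sum over $j$. Since $M^2/J\to0$,
$$
Ev(U)-o(1)\le P\{\delta w^{\circ2}v(U)\}\le V_F+o(1).
$$
As $V_0+Ev(U)=\tau(1-\tau)$, this proves (3.3).

Finally, $\psi_{q_0}$ has mean zero and variance $V$, and it is bounded by $2M=o(\sqrt n)$. Lindeberg's theorem completes the proof. ∎

### Proof of Theorem 2

We first expand the likelihood, then linearize $\check q$, and finally bound $Q^\circ$ by exhibiting feasible weights.

**(a) The likelihood.** For $|t|\le1$, put $x(y)=\log\{f(y,u+t)/f(y,u)\}$ and $B(y)=tS(y,u)-x(y)$. By (C.6), $|x|\le L|t|$, $|S|\le L$ and $B\ge0$. Dominated convergence gives $\int S(y,u)f(y,u)\,dy=0$. Therefore
$$
\int Bf(y,u)\,dy=\int(e^x-1-x)f(y,u)\,dy\le Ct^2 .
$$
Since $e^x-1-tS=(e^x-1-x)-B$,
$$
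\int|f(y,u+t)-f(y,u)\{1+tS(y,u)\}|\,dy\le Ct^2.\tag{5.9}
$$
In particular, $\dot h(q,u)=\int1\{y\le q\}(Sf)(y,u)\,dy$. Cauchy–Schwarz then gives $\kappa\le1$.

Applying (5.9) at both endpoints shows that $u\mapsto(Sf)(\cdot,u)$ is Lipschitz in $L_1$. The same holds for $u\mapsto f(\cdot,u)$. Since $S$ is bounded, $\mathcal I$ is Lipschitz.

**(b) Linearization.** Put $d=\beta^0-\check\beta$ and $r_*=\sqrt{k\ell/n_0}\le\epsilon^{3/8}n^{-1/4}$. By Lemma 3 we may assume
$$
\|d\|_2+|\tilde q-q_0|\le Cr_*,\qquad \|d\|_1\le Ck\sqrt{\ell/n_0}=o(1).
$$
Thus $|U-\check U|=o(1)$ uniformly in $X$. By (5.9),
$$
E[R(Y,\check U)\mid X]=a(\check U)X^\top d+O\{(X^\top d)^2\},\qquad
\operatorname{Cov}\{R(Y,\check U)\mid X\}=\Omega(\check U)+O(|X^\top d|).\tag{5.10}
$$

Lemma 1 applies to (2.3) with $\bar w=(1/\pi,0)^\top$. Indeed, Hoeffding's maximal inequality bounds the expected fluctuation of the constraints by $CM_*\sqrt{\ell/n}=C\epsilon^{1/4}\Delta_*$. Let $w_*^\circ$ be a population solution.

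Put $\bar R=R(Y,\check U)-E[R(Y,\check U)\mid X]$. Taylor's formula, (5.10) and the constraint in (2.3) give
$$
\mathbb P_N\{h(\tilde q,\check U)+\delta\check w^\top R(Y,\check U)\}
=\mathbb P_N\{h(\tilde q,U)+\delta\check w^\top\bar R\}+O_p(\Delta_*\|d\|_1+M_*r_*^2).
$$
The remainder is $O_p(\epsilon^{3/8}n^{-1/2})$.

Given the design, $\sqrt N\,\mathbb P_N\delta(\check w-w_*^\circ)^\top\bar R$ is centered. By Lemma 1 and (5.10), its conditional variance is $o_p(1)+O_p(M_*^2r_*)$. Since $M_*^2r_*\le n^{-3/16}$, we may replace $\check w$ by $w_*^\circ$.

The Lipschitz property of $f$ gives
$$
\mathbb P_Nh(\tilde q,U)=\mathbb P_Nh(q_0,U)+T(\tilde q-q_0)+O_p(r_*^2),\qquad \check T=T+O_p(r_*).
$$
Substituting in (2.4) and using $r_*^2=o(n^{-1/2})$, we obtain
$$
\check q-q_0=-T^{-1}\mathbb P_N\{h(q_0,U)-\tau+\delta w_*^{\circ\top}\bar R\}+o_p(n^{-1/2}).
$$
The summand is centered and bounded by $Cn^{1/8}$. Its variance is $V_0+Q^\circ+o(1)=O(1)$.

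Consider any subsequence on which this variance and $T$ converge. Apply Lindeberg's theorem if the limiting variance is positive, and Chebyshev's inequality if it is zero. This proves the distributional claims.

**(c) Variance bounds.** Part (i) follows from feasibility of $(1/\pi,0)^\top$.

Under (ii), $\|E[A]\|_2\le C$ and hence $\|\eta^*\|_2\le C$. It follows that $E[\delta w^{*2}]\le C$ and $|w^*|\le C\sqrt k$. Since $E[\delta w^*A]=E[A]$, Cauchy–Schwarz and (C.2) bound the population imbalance of $(w^*,0)^\top$ by $Cr_*$.

The condition $k^3\ell=o(\sqrt n)$ means $k^2\epsilon\to0$. Hence $\sqrt k=o(M_*)$ and $r_*/\Delta_*\le\sqrt k\,\epsilon^{3/8}\to0$. Thus $(w^*,0)^\top$ is eventually feasible, and its objective value is $V_{SW}+o(1)$.

Under (iii), put $\check b=P\{\dot h(\tilde q,\check U)X\}$ and $\check\Gamma=P\{\delta\mathcal I(\check U)XX^\top\}$. We have $\|b\|_2\le C$, $\Gamma\succeq cI$ and
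$$
\|\check b-b\|_2+\|\check\Gamma-\Gamma\|_{\rm op}\to0.
$$
Let $[\,\cdot\,]_*$ denote truncation to $[-M_*,M_*]$, and define $\Phi(\theta)=P\{\delta\mathcal I(\check U)X[X^\top\theta]_*\}$. The fourth-moment condition gives
$$
\|\Phi(\theta)-\check\Gamma\theta\|_2\le C\big(P[(X^\top\theta)^21\{|X^\top\theta|>M_*\}]\big)^{1/2}\le C\|\theta\|_2^2/M_* .
$$
The continuous map $\theta\mapsto\theta+\check\Gamma^{-1}\{\check b-\Phi(\theta)\}$ therefore sends the closed unit ball around $\check\Gamma^{-1}\check b$ into the concentric ball of radius $C/M_*$. Brouwer's theorem gives a point $\theta$ of the latter ball with $\Phi(\theta)=\check b$. The weight $(0,[X^\top\theta]_*)^\top$ is feasible, so
$$
Q^\circ\le\theta^\top\check\Gamma\theta=V_E+o(1).
$$
Finally, by Cauchy–Schwarz,
$$
V_E=E[\delta w^*\dot h(q_0,U)X^\top\Gamma^{-1}b]\le(\kappa V_{SW})^{1/2}V_E^{1/2}.\qquad∎
$$

### Proof of Theorem 3

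By (5.7) and the Lipschitz property of $F'$, $\hat T-T=O_p(n^{-1/4})$.

By (5.1) and (5.4),
$$
\max_j\sup_y\frac{|\mathbb P_N\delta\tilde w\chi_j\xi_y|}{\mathbb P_N\chi_j}=O_p(J^2n^{-1/2})=O_p(n^{-1/4}).
$$
Up to this error, $\hat h$ is a weighted average of $h(\hat q,U_i)$ over its stratum. On stratum $j$, therefore, $|\hat h-h(q_0,U)|$ is at most the oscillation of $h(q_0,\cdot)$ on $B_j$ plus a uniform $o_p(1/J)$ term. The oscillations have bounded sum, so $\mathbb P_N\{\hat h-h(q_0,U)\}^2=O_p(1/J)$.

With probability tending to one, $1\{Y\le\hat q\}$ and $1\{Y\le q_0\}$ differ only when $|Y-q_0|\le n^{-1/4}$. Hence
$$
\mathbb P_N(\hat\psi-\psi_{q_0})^2\le C\,\mathbb P_N\delta(\tilde w-w^\circ)^2+O_p(M^2/J+M^2n^{-1/4})=o_p(1).
$$
Chebyshev's inequality gives $\mathbb P_N\psi_{q_0}^2=V+o_p(1)$. This proves the first claim.

For the second, Lemma 1 and Chebyshev's inequality give $\mathbb P_N\delta\check w^\top\Omega(\check U)\check w=Q^\circ+o_p(1)$, since $M_*^4/n\to0$. The other term is $V_0+o_p(1)$ by the Lipschitz property of $h$, and $\check T=T+o_p(1)$. ∎

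### Proof of Theorem 4

We use sparse mixtures and a chi-square bound, as in Cai and Guo (2017). Here the noise distribution is known, so we compare two mixtures through a common reference law that need not belong to the model.

**(a) Construction.** Fix $c_1>0$ with $3c_1<c_0/(1+c_0)$. Put
$$
\varrho^2=c_1\log p/n,\qquad s'=\min\{s-1,\lfloor1/(2\varrho)\rfloor\},\qquad a_0=(1-s'\varrho^2)^{1/2}.
$$
For $\mathcal A\subset\{2,\dots,p\}$, let $W_{\mathcal A}=\varrho\sum_{l\in\mathcal A}X_l$. For $|\mathcal A|=s'$, take the index $U=a_0X_1+W_{\mathcal A}$. Then $|W_{\mathcal A}|\le1/2$ and $s'\varrho^2\to0$.

Let $q_*$ solve $E_\nu\Lambda(q_*-U)=\tau$. It is bounded and does not depend on $\mathcal A$. Define
$$
\zeta(x_1)=\Lambda'(q_*-a_0x_1)-E_\nu\Lambda'(q_*-a_0X_1).
$$
We have $|\zeta|\le1/4$. Since $\Lambda'$ is constant on no interval, compactness gives $E_\nu\zeta^2\ge c$.

Under $P_{\mathcal A,\pm}$, let $\delta$ be a fair coin. Given $\delta=1$, let $X\sim\nu$. Given $\delta=0$, let $X$ have $\nu$-density $1\pm\zeta(X_1)W_{\mathcal A}$. In both cases, let $Y$ have conditional distribution function $\Lambda(y-U)$.

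The marginal $\nu$-density of $X$ is $1\pm\zeta W_{\mathcal A}/2$, and $\pi=1/(2\pm\zeta W_{\mathcal A})$. Also $E[X]=0$, because $E_\nu\zeta=E_\nu W_{\mathcal A}=0$. Thus $P_{\mathcal A,\pm}\in\mathcal P_s$.

**(b) Separation.** The marginal distribution functions $F_\pm$ of $Y$ and their $\tau$-quantiles $q_\pm$ do not depend on $\mathcal A$. Taylor's formula and $E_\nu|W_{\mathcal A}|^3\le C(s'\varrho^2)^{3/2}$ give
$$
F_\pm(q_*)=\tau\mp\tfrac16s'\varrho^2\{E_\nu\zeta^2+o(1)\}.
$$
The densities of $F_\pm$ are at most $1/4$. Hence
$$
q_+-q_-\ge cs'\varrho^2\ge c\min\{s\log p/n,\sqrt{\log p/n}\}.\tag{5.11}
$$

**(c) Indistinguishability.** Under the reference law $P_0$, let $X\sim\nu$ be independent of the fair coin $\delta$. Let $Y$ have conditional density $\bar f(y,X_1)=E_\nu[\Lambda'(y-U)\mid X_1]$, which does not depend on $\mathcal A$. The likelihood ratio for one observation is
$$
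L_{\mathcal A}=\delta\,\frac{\Lambda'(Y-a_0X_1-W_{\mathcal A})}{\bar f(Y,X_1)}+(1-\delta)(1\pm\zeta W_{\mathcal A}).
$$
Under $P_0$, $(X_2,\dots,X_p)$ is independent of $(\delta,X_1,\delta Y)$. Given the latter, $L_{\mathcal A}$ has mean one. It is also a $3$-Lipschitz function of $W_{\mathcal A}\in[-1/2,1/2]$, since $|(\log\Lambda')'|\le1$.

Condition further on the coordinates in $\mathcal A\cap\mathcal A'$. Then $L_{\mathcal A}$ and $L_{\mathcal A'}$ are independent, and their common conditional mean is a $3$-Lipschitz function of $W_{\mathcal A\cap\mathcal A'}$. Therefore
$$
E_0L_{\mathcal A}L_{\mathcal A'}\le1+9\operatorname{Var}_\nu(W_{\mathcal A\cap\mathcal A'})=1+3\varrho^2|\mathcal A\cap\mathcal A'|.
$$

Let $\bar P_\pm$ be the uniform mixture of $P_{\mathcal A,\pm}^n$ over $\mathcal A$. For independent uniform $\mathcal A,\mathcal A'$, the overlap is hypergeometric. Its moment generating function is at most that of the corresponding binomial law (Hoeffding, 1963, Theorem 4). Thus
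$$
1+\chi^2(\bar P_\pm,P_0^n)\le E\exp(3n\varrho^2|\mathcal A\cap\mathcal A'|)\le\exp\Big(\frac{s'^2p^{3c_1}}{p-1}\Big)\to1,
$$
because eventually $s'^2\le n\le p^{1/(1+c_0)}$. The total variation distance between $\bar P_+$ and $\bar P_-$ therefore tends to zero. Together with (5.11), this proves (i).

**(d) The equivalence.** Suppose that the statistics in (ii) exist and that $s\log p\ge c\sqrt n$ along a subsequence. Put $Z_\pm=\sqrt n(\bar q-q_\pm)/\bar\sigma$.

Convergence along every sequence of laws is uniform convergence, so it passes to mixtures. By (c), both $Z_+$ and $Z_-$ converge to $N(0,1)$ under $\bar P_-$. Hence $E(\arctan Z_--\arctan Z_+)\to0$ under that law.

However, (5.11) gives $Z_--Z_+\ge c/\bar\sigma>0$. By tightness, $\arctan Z_--\arctan Z_+$ is bounded away from zero on an event of probability at least $1/2$. This is a contradiction.

Conversely, one- and two-dimensional orthogonal projections of $\nu$ have densities bounded by an absolute constant (Rudelson and Vershynin, 2015). In $\mathcal P_s$ we also have $|U|\le3/2$. With $\phi(y)=1\{y>0\}$ we get $m=\Lambda$. Lemma 4 then shows that (C.1)–(C.5) hold throughout $\mathcal P_s$ with common constants. If $s\log p=o(\sqrt n)$, Theorems 1 and 3 provide the required statistics. ∎

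## Supplementary Lemmas

The first lemma replaces sparsity of the dual vector. Hirshberg and Wager (2021) compare balancing weights with a Riesz representer, and Su and Wang compare them with $w^*$. We compare them with the solution of a population program that has the same tolerances.

**Lemma 1.** *Let $\mathcal W$ be a compact convex subset of a Euclidean space. Write $|w|_\Omega^2=w^\top\Omega(X)w$, with $\Omega$ bounded and positive semidefinite. Let $g(w)=g_0(X)-\delta g_1(X)w$ have finitely many coordinates, with $g_0,g_1$ bounded. These objects may depend on $n$. Suppose that:*

*(i) some $\mathcal W$-valued function $\bar w(X)$ satisfies $Pg(\bar w)=0$ and $P\delta|\bar w|_\Omega^2\le C$;*

*(ii) every $\mathcal W$-valued function $w(X)$ satisfies $E\|(\mathbb P_N-P)g(w)\|_\infty\le\omega_n$, where $0<\omega_n\to0$.*

*Then $P\delta|w|_\Omega^2$ has a minimizer $w^\circ$ among $\mathcal W$-valued functions with $\|Pg(w)\|_\infty\le1$. The sample version is feasible with probability tending to one, and its solutions satisfy $\mathbb P_N\delta|\hat w-w^\circ|_\Omega^2=O_p(\omega_n^{1/2})$.*

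*Proof.* The population feasible set is nonempty, bounded, closed and convex in $L_2$. The objective is convex and continuous, so a minimizer exists.

The function $\bar w$ satisfies the inequality constraints strictly. The Kuhn–Tucker theorem gives a vector $\eta$ with $\eta^\top Pg(w^\circ)=\|\eta\|_1$, such that $w^\circ$ minimizes
$$
P\delta|w|_\Omega^2+\eta^\top Pg(w)
$$
over all $\mathcal W$-valued functions. Comparison with $\bar w$ gives $\|\eta\|_1\le C$.

This last minimization is pointwise in $X$. Its first-order condition gives, almost surely and for all $w\in\mathcal W$,
$$
\delta|w-w^\circ|_\Omega^2\le\delta|w|_\Omega^2-\delta|w^\circ|_\Omega^2+\eta^\top\{g(w)-g(w^\circ)\}.\tag{S.1}
$$

Put $t=\omega_n^{1/2}$. The function $(1-t)w^\circ+t\bar w$ has population imbalance at most $1-t$. By (ii) and Markov's inequality, it is sample feasible with probability at least $1-t$. On this event, convexity gives
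$$
\mathbb P_N\delta|\hat w|_\Omega^2-\mathbb P_N\delta|w^\circ|_\Omega^2\le t\,\mathbb P_N\delta|\bar w|_\Omega^2=O_p(t).
$$
Also $\eta^\top\mathbb P_Ng(\hat w)\le\|\eta\|_1=\eta^\top Pg(w^\circ)$. Hence
$$
\eta^\top\mathbb P_N\{g(\hat w)-g(w^\circ)\}\le\|\eta\|_1\|(\mathbb P_N-P)g(w^\circ)\|_\infty=O_p(\omega_n).
$$
Averaging (S.1) at $w=\hat w_i$ proves the claim. ∎

**Lemma 2.** *Under the conditions of Theorem 1, $\|\hat\beta-\beta^0\|_2\le Cr$ with probability tending to one, where $r=\epsilon^{1/16}n^{-1/4}$.*

*Proof.* The contraction argument in (c) follows Kalai and Sastry (2009) and Dai et al. (2021). The improved dependence on sparsity comes from (a).

Condition on the pilot missingness indicators. We may assume $n_1\ge\pi_0n_0/2$. The complete cases are i.i.d., and their covariate law has density in $[\pi_0,1/\pi_0]$ relative to that of $X$.

Write $\mu_i=m(U_i)$, $e=Z-\mu$ and $\|z\|_*^2=\|z\|_2^2/n_1$. Given $\mathbf X$, the $e_i$ are independent, centered and bounded by one. All bounds below hold with probability tending to one.

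Apply Hoeffding's inequality to the entries of $\mathbf X^\top\mathbf X$ and $\mathbf X^\top e$. Since $k\sqrt{\ell/n_0}\to0$,
$$
\|\mathbf X\theta\|_*\le C\|\theta\|_2\ \text{ for all $3k$-sparse }\theta,\qquad
\sqrt k\,\|\mathbf X^\top e/n_1\|_\infty\le C\sqrt{k\ell/n_0}\le Cr.\tag{S.2}
$$

We shall use a counting bound. A family of $l$ linear forms on $\mathbb R^k$ has at most $(2l+1)^k$ sign patterns, zeros included. Apply this to pairwise differences and sum over supports. It follows that $k$-sparse vectors induce at most $\exp(Ck\ell)$ orderings, with ties, on any $2n$ points.

**(a) Isotonic noise.** Fix one such ordering of the complete cases, and break its ties by observation number. Put $D=\Pi_\beta Z-\Pi_\beta\mu$. This is a difference of two nondecreasing sequences in $[0,1]$, so its total variation is at most $2$. Projection onto a closed convex set gives $\|D\|_2^2\le e^\top D$.

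Split the ordered observations into $l=\lceil(n_1k\ell)^{1/3}\rceil$ consecutive blocks of size at most $2n_1/l$. Let $Q$ be the orthogonal projection that averages within blocks. Simultaneously for all orderings,
$$
\|Qe\|_2\le C\sqrt{l+k\ell},\qquad
\max_j\Big|\sum_{i\le j}(e-Qe)_i\Big|\le C\sqrt{n_1k\ell/l}.
$$
The first bound follows from Hoeffding's inequality and a union bound over the orderings and a $1/2$-net, of size at most $5^l$, of the unit sphere in the range of $Q$. For the second, the partial sums of $e-Qe$ vanish at block ends. They are therefore at most twice the largest absolute within-block partial sum of $e$, to which Hoeffding's inequality and a union bound again apply.

Cauchy–Schwarz and summation by parts now give
$$
\|D\|_2^2\le C\sqrt{l+k\ell}\,\|D\|_2+C\sqrt{n_1k\ell/l}.
$$
Consequently
$$
\sup_{\beta\in\mathcal B}\|\Pi_\beta Z-\Pi_\beta\mu\|_*^2\le C\Big\{\frac{k\ell}{n_0}+\Big(\frac{k\ell}{n_0^2}\Big)^{1/3}\Big\}\le C\epsilon^{1/6}n^{-1/2}\le Cr^2.\tag{S.3}
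$$

**(b) Empirical identifiability.** We use Theorem 11.2 of Györfi et al. (2002). For a class of functions bounded by one, it states that
$$
P\big(\exists g:\ \|g\|_{L_2}>2\|g\|_*+t\big)\le3\,E\mathcal N(\sqrt2\,t/24)\exp(-n_1t^2/288),
$$
where $\mathcal N$ is the empirical $L_2$ covering number on $2n_1$ independent points.

Take the functions $m(x^\top\beta^0)-g(x^\top\beta)$, with $\beta\in\mathcal B$ and $g$ nondecreasing into $[0,1]$. Rounding $g$ down to multiples of $r$ shows that
$$
\log\mathcal N(2r)\le Ck\ell+r^{-1}\log(2n+1).
$$
This is $o(n_0r^2)$, because $k\ell=\epsilon\sqrt n$, $n_0r^2\ge\epsilon^{3/8}\sqrt n$ and $n_0r^3\ge n^{1/32}$. Put $R_\beta=\mu-\Pi_\beta\mu$. Taking $t=Cr$ and using (3.1), we obtain
$$
\|R_\beta\|_*^2\ge c\|\beta-\beta^0\|_2^2-Cr^2\quad\text{for all }\beta\in\mathcal B.\tag{S.4}
$$

**(c) Contraction.** The vector $\mathbf X\beta$ belongs to the cone defining $\Pi_\beta$, so $R_\beta^\top\mathbf X\beta\le0$.

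On each level set of $\Pi_\beta\mu$, the fitted value is the average of the $\mu_i$. By continuity it equals $m(u)$ for some $u$. Summing over that level set gives
$$
\sum_iR_{\beta,i}U_i=\sum_i\{m(U_i)-m(u)\}(U_i-u)\ge L_m^{-1}\sum_iR_{\beta,i}^2 .
$$
Put $G=(I-\beta\beta^\top)\mathbf X^\top R_\beta/n_1$. For $\beta\in\mathcal B$, these two facts imply
$$
G^\top(\beta^0-\beta)=n_1^{-1}\{R_\beta^\top\mathbf X\beta^0-(\beta^\top\beta^0)R_\beta^\top\mathbf X\beta\}\ge L_m^{-1}\|R_\beta\|_*^2 .
$$

Write the update (2.1) as $z=\beta+\gamma(G+G')$. Let $\mathcal A_0$ be the support of $\beta^0$ and $\mathcal A_1$ the set kept by $\mathcal H_k$. Let $\mathcal A$ be the union of these sets and the support of $\beta$. A set subscript on a vector means that all other entries are set to zero.

Restriction to $\mathcal A$ commutes with $I-\beta\beta^\top$. Hence (S.2) and (S.3) give $\|G_{\mathcal A}\|_2\le C\|R_\beta\|_*$ and $\|G'_{\mathcal A}\|_2\le Cr$. With $x=\|\beta-\beta^0\|_2$, it follows that
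$$
\begin{aligned}
\|(z-\beta^0)_{\mathcal A}\|_2^2
&\le x^2-(2\gamma/L_m-C\gamma^2)\|R_\beta\|_*^2+C\gamma rx+C\gamma^2r^2\\
&\le(1-c\gamma)x^2+Cr^2 .
\end{aligned}
$$
The last step uses (S.4), Young's inequality and the smallness of $\gamma$.

Next,
$$
\mathcal H_k(z)-\beta^0=(z-\beta^0)_{\mathcal A_0\cup\mathcal A_1}-z_{\mathcal A_0\setminus\mathcal A_1}.
$$
If $\mathcal A_0\setminus\mathcal A_1$ is nonempty, then $|\mathcal A_1\setminus\mathcal A_0|\ge k-s$. Each discarded entry is no larger in absolute value than each kept entry. The last vector therefore has norm at most $\sqrt{s/(k-s)}\,\|(z-\beta^0)_{\mathcal A}\|_2$. Since $s=o(k)$, there is a constant $c'\in(0,1)$ with
$$
\|\mathcal H_k(z)-\beta^0\|_2^2\le(1-c')x^2+Cr^2 .\tag{S.5}
$$

For $\beta=0$, the right side is eventually below one. Hence $\mathcal H_k(z)^\top\beta^0>0$, and the first iterate belongs to $\mathcal B$.

For a unit vector $\beta\in\mathcal B$, we have $\|\mathcal H_k(z)\|_2\ge z^\top\beta=1$. Normalization is then projection onto the unit ball and cannot increase the distance to $\beta^0$. Since $x^2\le2$, (S.5) also keeps the next iterate in $\mathcal B$. Iterating (S.5) proves the lemma. ∎

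**Lemma 3.** *Under the conditions of Theorem 2, with probability tending to one,*
$$
\|\check\beta-\beta^0\|_1\le Ck\sqrt{\ell/n_0},\qquad \|\check\beta-\beta^0\|_2+|\tilde q-q_0|\le Cr_*,\qquad r_*=\sqrt{k\ell/n_0}.
$$

*Proof.* The argument for $\check\beta$ is that of van de Geer (2008). Put $D=8s\lambda/c_m$, which tends to zero. Symmetrization, contraction and the bounded differences inequality show that, with probability tending to one, the pilot average of $\rho_{\beta^0+d}-\rho_{\beta^0}$ is within $CD\sqrt{\ell/n_0}\le\lambda D/4$ of its mean for all $\|d\|_1\le D$.

Take $d=t(\check\beta-\beta^0)$ with $t=\min\{1,D/\|\check\beta-\beta^0\|_1\}$. By convexity, the penalized objective at $\beta^0+d$ is at most its value at $\beta^0$. Condition (C.6) then gives
$$
c_m\|d\|_2^2+\lambda\|d\|_1\le\lambda D/4+2\lambda\sqrt s\,\|d\|_2\le\lambda D/2+c_m\|d\|_2^2/2 .
$$
Thus $\|d\|_1\le D/2$, which forces $t=1$. Both bounds on $\check\beta$ follow.

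By Hoeffding's inequality, the pilot average of $(X^\top d)^2$ is at most $C\|d\|_2^2+C\sqrt{\ell/n_0}\,\|d\|_1^2\le Cr_*^2$. At the two deterministic points $q=q_0\pm C_1r_*$, the pilot average of $h(q,\check U)$ is therefore within $Cr_*$ of $F(q)$, with $C$ independent of $C_1$. For large $C_1$, (C.3) and monotonicity place $\tilde q$ between these points. ∎

**Lemma 4.** *Assume (C.1) and $\|\beta^0\|_2=1$. Suppose that every two-dimensional orthogonal projection of $X$ has density at most $C_0$, and that $m'\ge c_2>0$ on $[-D,D]$, where $D=2C_\Sigma^{1/2}$. Then (3.1) holds.*

*Proof.* For a unit vector $\beta\ne\beta^0$ with $\beta^\top\beta^0\ge0$, write $\beta^0=\beta\cos\vartheta+\theta\sin\vartheta$. Here $\theta$ is a unit vector orthogonal to $\beta$, $\cos\vartheta\ge0$ and $\sin\vartheta>0$. By Chebyshev's inequality, the event $\{|U|\le D,\ |X^\top\beta|\le D\}$ has probability at least $1/2$.

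For fixed $X^\top\beta$, the values of $X^\top\theta$ with $|U|\le D$ and $|m(U)-g(X^\top\beta)|\le t$ form a set of length at most $2t/(c_2\sin\vartheta)$. The corresponding part of the event has probability at most $4DC_0t/(c_2\sin\vartheta)$. Choose $t$ so that this equals $1/4$. Then
$$
E\{m(U)-g(X^\top\beta)\}^2\ge t^2/4=c\sin^2\vartheta\ge c\|\beta-\beta^0\|_2^2/2 .
$$
The case $\beta=0$ follows by applying this bound to a constant $g$ and any unit vector orthogonal to $\beta^0$. ∎
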